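# The Minimax Rate of Federated Residual Learning with Hidden Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated residual learning, each client predicts with the sum of a shared global model and a local model whose design the server does not know. We determine the statistical cost of keeping these designs hidden when the local models need not be convex. For every convex global class and sufficiently many clients, we characterize the minimax excess risk by the fat-shattering dimension, up to a factor $\log^2 n$, where $n$ is the local sample size. In general, the answer is neither the rate of local training nor that of joint training. For a norm-bounded linear global model, those rates are $n^{-1/2}$ and $n^{-1}$, while the optimal rate with hidden designs is $n^{-2/3}$. The upper bound is attained by a new algorithm, FEDRESSPLIT. The lower bound holds for all interactive protocols, with unlimited rounds and computation, even if all training samples are public.

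## 1 Introduction

Personalized federated learning lets clients with different data distributions share the cost of learning what they have in common. In the Federated Residual Learning framework of Wei, Agarwal and Langford [22, 2], client $i$ predicts with $f(x_g)+g_i(x_l)$, where $f$ is shared and $g_i$ is local. The framework aims at two things. Each client should be free to design its local model without telling the server, and the system should still obtain the accuracy of joint training.

The guarantees in [22, 2] require the loss to be convex in all parameters. This excludes most local designs for which the freedom matters, such as trees, neural networks, or even the selection of one feature. We ask whether the two aims are compatible for general local models, and what accuracy is possible if they are not.

Suppose that each client has $n$ samples and a hidden class of at most $e^{d_l}$ local models. With enough clients, joint training makes the global model essentially free and has excess risk $\mathcal O(d_l/n)$. We show that, for every convex global class $\mathcal F$, the optimal excess risk with hidden designs is instead

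$$\mathcal E(\mathcal F)=\frac{d_l}{n}+\inf_{\varepsilon>0}\left\{\frac{\mathrm{fat}(\varepsilon)}{n}+\varepsilon\sqrt{\frac{d_l}{n}}\right\} \tag{1}$$

up to a factor $\log^2 n$. Here $\mathrm{fat}(\varepsilon)$ is the fat-shattering dimension of $\mathcal F$. The table evaluates (1) for polylogarithmic $d_l$, omitting logarithms.

| Global class | Local training | **Hidden designs** | Joint training |
|---|---|---|---|
| Linear, $d\le n$ bounded coefficients | $d/n$ | $\min\{d/n,\ n^{-1/2}\}$ | $1/n$ |
| Linear, bounded Euclidean norm | $n^{-1/2}$ | $n^{-2/3}$ | $1/n$ |
| $\alpha$-Hölder on $[0,1]^D$ | $n^{-\frac{2\alpha}{2\alpha+D}}$ | $n^{-\frac{2\alpha+D}{2\alpha+2D}}$ | $1/n$ |

In the first row, federation brings no worst-case gain until the global model has about $\sqrt n$ parameters. In the last row, its gain equals that of $D/2$ additional derivatives.

Our contributions are as follows: 1) we formalize hidden designs by limiting the information that a protocol reveals about the local classes; 2) we give an algorithm with a guarantee for arbitrary global classes, local classes and client distributions (Theorem 1); 3) we prove a matching lower bound for each convex global class (Theorem 2); and 4) for the worst finite global class, we determine the rate for every number of clients. It is the smaller of the local rate and the square root of the joint rate (Theorem 3).

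**Related work.** The closest results are those of [22, 2]. Write $\rho$ for the total model complexity divided by the total number of samples. For convex problems, the ERM algorithm of [2] has a leading term of order $\sqrt\rho$ and uploads the local models. Its SGD algorithm keeps them hidden and has a norm-based bound of the same form. Later work on shared and local parameters studies optimization [11, 19] and differential privacy [4]. The minimax results of [7, 23] concern models in one known parameter space.

Collaboration between undisclosed models has been studied through distillation [1], boosting [10] and the exchange of predictions [9]. For arbitrary finite classes, the best general guarantee we know is $\mathcal O(\sqrt\rho)$, obtained by linearizing the loss and competing with convex hulls [14]. This guarantee never goes below $n^{-1/2}$. Theorem 1 improves polynomially on both it and local training in the last two rows of the table.

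Lower bounds for distributed estimation [5, 25, 6] restrict what is revealed about the samples, which are free in our model. A gap between fast and slow rates is also known for sparse regression [24], but it is computational and rests on a complexity assumption.

Our proofs use several existing tools. The upper bound uses the Lipschitz approximation maps of Cohen, DeVore, Petrova and Wojtaszczyk [8], the entropy bound of Mendelson and Vershynin [16], and dual decomposition with averaging [17]. The lower bounds use the cut-and-paste method of Bar-Yossef, Jayram, Kumar and Sivakumar [3].

## 2 Problem Setting and Comparison

There are $N$ clients. Client $i$ holds $n\ge2$ independent samples $(x_g,x_l,y)$ from an arbitrary distribution $\mathcal P_i$, with $y\in[-1,1]$. Samples are independent across clients. Let $h_i^*(x)=\mathbb E_{\mathcal P_i}[y\mid x]$, where $x=(x_g,x_l)$.

The global class $\mathcal F$ is a public set of functions of $x_g$. The local class $\mathcal G_i$ is a list of at most $e^{d_l}$ functions of $x_l$, known only to client $i$. All these functions take values in $[-1,1]$. For predictors $\hat h_1,\dots,\hat h_N$, the excess squared loss and the approximation error are

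$$\Delta=\frac1N\sum_{i=1}^N\mathbb E_{\mathcal P_i}(\hat h_i-h_i^*)^2,\qquad A=\inf_{f\in\mathcal F,\ g_i\in\mathcal G_i}\frac1N\sum_{i=1}^N\mathbb E_{\mathcal P_i}(f+g_i-h_i^*)^2 .$$

An instance $(\mathcal P_i,\mathcal G_i)_{i\le N}$ is *realizable* if $A=0$.

In a *protocol*, all parties receive $\mathcal F$, all $Nn$ samples and a shared random string for free. They then write on a common board for any number of rounds, in an order determined by the board and the free information. A message of client $i$ may depend on the board, the free information, its private coins and $\mathcal G_i$. So may its final predictor $\hat h_i$, which can be any function. A protocol is defined on all inputs, and its transcript $\Pi$ is a finite string.

The *disclosure* of a protocol is the supremum of the mutual information $I(\Pi;\mathcal G_1,\dots,\mathcal G_N)$. The supremum is over all values of the free information and all finitely supported product distributions of the local classes. We call a protocol *low-disclosure* if its disclosure is at most $e^{0.9d_l}$ nats. This includes every protocol in which the clients send at most $e^{0.9d_l}$ bits. The quantity we study is

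$$\Delta^*(\mathcal F)=\inf_{\text{low-disclosure protocols}}\ \ \sup_{\text{realizable instances}}\ \mathbb E[\Delta].$$

There are two natural comparisons. *Local training* discloses nothing, but each client pays for learning all of $\mathcal F$. *Joint training* runs least squares over all classes together. It can be implemented by uploading the predictions of every local model, which takes $\mathcal O(e^{d_l}n\log n)$ bits per client. Our budget is therefore generous: it allows far more than the $d_l$ nats needed to name one local model. The exponent $0.9$ can be replaced by any constant below $1$ by changing the other constants.

**Example 1.** Consider the linear residual model $w^\top x_g+\theta_i^\top x_l$ of [22], with $\|w\|_2,\|x_g\|_2\le1$ in dimension $d$, where $\sqrt n\le d\le\mathrm{poly}(n)$. Each client has a large private dictionary of $e^{d_l}$ features, and $\theta_i$ selects one of them. Take $d_l$ polylogarithmic and $N$ a sufficiently large polynomial in $n$. Up to logarithms, local training has risk $n^{-1/2}$ and joint training has risk $n^{-1}$. Our results show that $n^{-2/3}$ is achievable with polynomial communication, and that no protocol using $e^{0.9d_l}$ bits does better. Appendix B gives the calculation.

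**Notations and assumptions.** Logarithms are natural, and $\mathcal O,\Omega$ hide absolute constants. On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_ju_jv_j$ and $\|u\|^2=\langle u,u\rangle$. In expressions that concern client $i$, a function is identified with its vector of values on that client's sample.

The dimension $\mathrm{fat}(\varepsilon)$ is the largest $m$ for which there are points $x_1,\dots,x_m$ and levels $a_1,\dots,a_m$ with the following property: for each $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ satisfies $\sigma_j(f(x_j)-a_j)\ge\varepsilon$ for all $j$. It is zero for $\varepsilon>1$.

**Assumption 1.** *The class $\mathcal F$ has an $n^{-1/2}$-net $\mathcal F_0\subseteq\mathcal F$ in the supremum norm with $|\mathcal F_0|\le e^{d_g}$. Moreover, $d_g,d_l\ge1$ and*

$$\rho\triangleq\frac{d_g}{Nn}+\frac{d_l}{n}\le1 .$$

Under Assumption 1, the standard analysis of least squares over a finite class gives risk $\mathcal O(A+\rho)$ for joint training. The lower bounds use one more assumption, whose constant we have not optimized.

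**Assumption 2.** *$d_l\ge40\log(Nn)$.*

Together, the two assumptions imply $n\ge200$.

## 3 Algorithm and Lower Bounds

A first attempt is to replace every class by its convex hull and use a convex method. Its error is governed by the largest correlation between the noise and a local model, which is of order $\sqrt{d_l/n}$. The usual route to a fast rate is to argue that only models near the best one matter. That argument fails here, because $g$ can be far from the best local model while $f$ cancels the difference.

Our remedy is to split each global model into a coarse part with few degrees of freedom and a fine part of small norm. A client can afford to fit the coarse part on its own data. If the clients are made to agree on the fine part, then only cancellations of small norm remain costly.

### 3.1 FEDRESSPLIT

Fix a scale $\varepsilon\ge n^{-1/2}$. From the global features of client $i$, Lemma 3 constructs a $2$-Lipschitz map $T_i:\mathbb R^n\to\mathbb R^n$ that factors through a space of dimension about $\mathrm{fat}(\varepsilon)$. It satisfies $\|f-T_i(f)\|\le\beta$ for all $f\in\mathcal F_0$, where $\beta=C_0\varepsilon$ and $C_0$ is an absolute constant. The fine part is

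$$\Phi_i(v)=v-T_i(v).$$

In Example 1, one may think of $T_i$ as the projection onto the leading principal components of the client's global features.

---

**Algorithm 1** FEDRESSPLIT

**input parameters:** $\varepsilon,\eta,R$

Each client sends its global features to the server. Both construct $\Phi_i$ and set $c_i=b_i=0\in\mathbb R^n$.

**for** $r=1,\dots,R$ **do**

1. Define $\mathrm{price}_i(f)=\langle c_i,\Phi_i(f)\rangle+\langle b_i,f\rangle$.
2. Each client, with label vector $y_i$, computes the following pair and sends only $f_i^r$:
$$(f_i^r,g_i^r)\in\operatorname*{argmin}_{f\in\mathcal F_0,\ g\in\mathcal G_i}\ \|y_i-f-g\|^2+\mathrm{price}_i(f).$$
3. The server broadcasts $f^r\in\operatorname{argmax}_{f\in\mathcal F_0}\sum_i\mathrm{price}_i(f)$.
4. Both sides update
$$c_i\leftarrow c_i+\eta\big(\Phi_i(f_i^r)-\Phi_i(f^r)\big),\qquad b_i\leftarrow b_i+\tfrac1R(f_i^r-f^r).$$

**output:** $\hat h_i=\bar f+\bar g_i$, where $\bar f=\frac1R\sum_rf^r$ and $\bar g_i=\frac1R\sum_rg_i^r$.

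---

The vectors $c_i$ and $b_i$ accumulate disagreement, much as control variates do in [13, 22]. The first enforces agreement on the fine part. The second lets the output take the residual form, with one model $\bar f$ shared by all clients. As in [2], the server sees the global features. Labels, local features and local models are never transmitted.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\varepsilon\ge n^{-1/2}$, $R=\lceil1/\rho\rceil$ and $\eta=2/(\beta\sqrt R)$. On every instance,* FEDRESSPLIT *guarantees*

$$\mathbb E[\Delta]=\mathcal O\left(A+\varepsilon\sqrt\rho+\Big(\frac{\mathrm{fat}(\varepsilon)}{n}+\rho\Big)\log^2n\right).$$

*It uses $R\le n$ rounds after the setup, and its disclosure is at most $NRd_g\le(Nn)^2$.*

No class is assumed convex here, and the bound has no term for the mismatch between client distributions.

### 3.2 Lower bounds

To see the obstruction, let the global model be a large random vector $-s$, and let the correct local model of client $i$ be $s+e_i$. The regression function is then the small vector $e_i$. Hide $s+e_i$ in a long list of independent decoys with the same marginal distribution.

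The client's labels cannot identify the correct entry, because $s$ masks $e_i$. Joint training succeeds because the correct entries of different clients nearly coincide. Finding that coincidence is a set-intersection problem, and it requires large disclosure.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. If $\mathcal F$ is convex and contains the zero function, then $\Delta^*(\mathcal F)=\Omega(\mathcal E(\mathcal F))$.*

**Corollary 1.** *If in addition $N\ge d_g/d_l$, then*

$$\Omega\big(\mathcal E(\mathcal F)\big)\le\Delta^*(\mathcal F)\le\mathcal O\big(\mathcal E(\mathcal F)\log^2n\big).$$

*Proof.* Here $\rho\le2d_l/n$, and Algorithm 1 is low-disclosure by Assumption 2. Restricting the infimum in (1) to $\varepsilon\ge n^{-1/2}$ increases it by at most $d_l/n$. Apply Theorems 1 and 2. □

With fewer clients, the quantity $\sqrt\rho$ in Theorem 1 can be much larger than $\sqrt{d_l/n}$. The next theorem shows that this is also unavoidable in general.

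**Theorem 3.** *For all $N,n,d_g,d_l$ satisfying the numerical conditions of Assumptions 1 and 2,*

$$\sup_{|\mathcal F|\le e^{d_g}}\Delta^*(\mathcal F)=\widetilde\Theta\left(\min\left\{\frac{d_g+d_l}{n},\ \sqrt{\frac{d_g}{Nn}+\frac{d_l}{n}}\right\}\right).$$

*The notation hides a factor $\log^2n$ in the upper bound and $\log n$ in the lower bound.*

**Remark.** These results concern squared loss and worst-case local classes of a given size. We make no claim about the running time of Algorithm 1. For a fixed class with $N<d_g/d_l$, Theorems 1 and 2 both hold but need not match.

## A Auxiliary Lemmas

The first lemma is the standard offset maximal inequality; see [15].

**Lemma 1.** *Let $\xi\in\mathbb R^n$ have independent mean-zero coordinates, each supported in an interval of length $2$. For every finite $U\subset\mathbb R^n$ and $\lambda>0$,*

$$\mathbb E\max_{u\in U}\big\{\langle\xi,u\rangle-\lambda\|u\|^2\big\}\le\frac{\log|U|}{2\lambda n}.$$

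*If $\|u\|\le\beta$ on $U$, then $\mathbb E\max_{u\in U}\langle\xi,u\rangle\le\beta\sqrt{2\log|U|/n}$.*

*Proof.* Hoeffding's lemma gives $\mathbb E\exp\big(2\lambda n(\langle\xi,u\rangle-\lambda\|u\|^2)\big)\le1$. Sum over $u$ and apply Jensen's inequality. For the second claim, add $\lambda\beta^2$ and optimize $\lambda$. □

The next lemma uses the sampling argument of [21]. For a tuple of functions $u=(u_1,\dots,u_N)$, write $Pu=\frac1N\sum_i\mathbb E_{\mathcal P_i}u_i$. Write $\hat Pu$ for the corresponding average over the $Nn$ samples.

**Lemma 2.** *Let $\mathcal H$ be a fixed set of at most $e^{Nn\rho}$ tuples of functions with values in $[-4,4]$, where $\rho\ge1/n$. Then*

$$\mathbb E\sup_{u\in\operatorname{conv}\mathcal H}\big\{Pu^2-18\hat Pu^2\big\}=\mathcal O(\rho\log^2n).$$

*Proof.* A sum $X$ of independent Bernoulli variables satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence, for any $L$ fixed tuples of events $E$, Jensen's inequality gives

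$$\mathbb E\max_E\{P(E)-2\hat P(E)\}\le\frac{2\log L}{Nn}. \tag{2}$$

Fix $\gamma\in[n^{-1/2},2]$ and set $s=\lceil32\log(2n)/\gamma^2\rceil$. Let $V_\gamma$ be the maximum of $P(|\tilde u|>2\gamma)-2\hat P(|\tilde u|>2\gamma)$ over all averages $\tilde u$ of $s$ elements of $\mathcal H$. By (2), $\mathbb EV_\gamma\le2s\rho$.

Given $u\in\operatorname{conv}\mathcal H$, form $\tilde u$ from $s$ independent draws according to its mixing weights. At each point, Hoeffding's inequality shows that $|\tilde u-u|>\gamma$ has probability at most $1/n$. Averaging over these draws gives

$$P(|u|>3\gamma)\le2\hat P(|u|>\gamma)+V_\gamma+3/n .$$

Since $Pu^2=\int_0^218\gamma P(|u|>3\gamma)\,d\gamma$, it follows that

$$Pu^2\le\frac9n+18\hat Pu^2+\int_{n^{-1/2}}^218\gamma\Big(V_\gamma+\frac3n\Big)d\gamma .$$

The last integral does not depend on $u$, and its expectation is $\mathcal O(\rho\log^2n)$. □

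We use the following theorem of [16]. There are absolute constants $C_1>0$ and $c_1\in(0,1]$ such that, for every class bounded by $1$, every probability measure and every $t\in(0,1)$, the $L_2$ covering number at radius $t$ is at most $(2/t)^{C_1\mathrm{fat}(c_1t)}$. The construction in the next proof is that of [8].

**Lemma 3.** *Fix $n$ global feature vectors and $\varepsilon\ge n^{-1/2}$, and put $\beta=3\varepsilon/c_1$. There is a map $T:\mathbb R^n\to\mathbb R^n$ such that:*

1. *$T$ is $2$-Lipschitz;*
2. *$\|f-T(f)\|\le\beta$ for all $f\in\mathcal F_0$;*
3. *$T([-3,3]^n)$ has a $(1/n)$-net of size at most $e^k$, where $k=\mathcal O((\mathrm{fat}(\varepsilon)+1)\log^2n)$.*

*Proof.* By [16], $\mathcal F_0$ has an $(\varepsilon/c_1)$-net $V\subset\mathbb R^n$ with $\log|V|=\mathcal O(\mathrm{fat}(\varepsilon)\log n)$. If $\varepsilon\ge c_1$, take $V=\{0\}$.

The Johnson–Lindenstrauss lemma gives a map $J:V\to\mathbb R^q$, with $q=\mathcal O(1+\log|V|)$, that multiplies each distance by a factor in $[\frac12,1]$. By Kirszbraun's theorem, $J$ extends to a $1$-Lipschitz map $J_1:\mathbb R^n\to\mathbb R^q$, and $J^{-1}$ extends to a $2$-Lipschitz map $J_2:\mathbb R^q\to\mathbb R^n$. Put $T=J_2\circ J_1$.

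This map is $2$-Lipschitz and fixes $V$, which gives the first two claims. The set $J_1([-3,3]^n)$ lies in a ball of radius $3$, and that ball has a $\frac1{2n}$-net of size $(1+12n)^q$. Applying $J_2$ gives the third claim. □

## B Detailed Calculation for Example 1

Suppose $\mathrm{fat}(\varepsilon)\asymp\varepsilon^{-p}$. The two terms inside the infimum in (1) balance at $\varepsilon=(nd_l)^{-1/(2p+2)}$, so

$$\mathcal E(\mathcal F)\asymp\frac{d_l}{n}+d_l^{\frac{p}{2p+2}}\,n^{-\frac{p+2}{2p+2}}.$$

For polylogarithmic $d_l$, the rate of a single client is $n^{-2/(p+2)}$ up to logarithms; see [20].

In Example 1, $\mathrm{fat}(\varepsilon)\asymp\min\{d,\varepsilon^{-2}\}$ for $\varepsilon\le1$, and $d_g=\mathcal O(d\log n)$. Taking $p=2$ gives the stated rates. The lower bound applies to private dictionaries because a client can turn any list $\mathcal G_i$ into the private feature vector $(g(x_l))_{g\in\mathcal G_i}$.

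For the first row of the table, take $\|w\|_\infty\le1$ and $\|x_g\|_1\le1$. Then $\mathrm{fat}(\varepsilon)=d$ for all $\varepsilon\le1$, and the infimum equals $\min\{d/n,\sqrt{d_l/n}\}$. For the last row, $p=D/\alpha$ and $d_g$ is of order $n^{D/(2\alpha)}$, with constants depending on $\alpha$ and $D$. In all three cases, polynomially many clients suffice for Corollary 1.

## C Analysis for FEDRESSPLIT

Choose $f^\circ\in\mathcal F_0$ and $g_i^\circ\in\mathcal G_i$ to minimize the population approximation error, and put $h_i^\circ=f^\circ+g_i^\circ$. Then

$$P(h^\circ-h^*)^2\le2A+2/n. \tag{3}$$

Let $\xi_i=y_i-h_i^*$. Conditioned on all features, the maps $T_i$ are fixed, the noise satisfies the hypothesis of Lemma 1, and $\|\xi_i\|\le2$.

The following lemma is the main step. Once the fine part of $f$ is subtracted, the size of the local class is charged only at scale $\beta$.

**Lemma 4.** *Write $\delta=f+g-h_i^\circ$, and define*

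$$Z_i=\max_{f\in\mathcal F_0,\ g\in\mathcal G_i}\Big\{\langle\xi_i,\delta-\Phi_i(f)\rangle-\tfrac18\|\delta\|^2\Big\}.$$

*With $k$ as in Lemma 3, and conditioned on the features,*

$$\mathbb EZ_i=\mathcal O\left(\frac{k+d_l}{n}+\beta\sqrt{\frac{d_l}{n}}\right).$$

*Proof.* Drop the index $i$. Put $v_g=h^\circ-g\in[-3,3]^n$, so that $\delta=f-v_g$. Then

$$\delta-\Phi(f)=\big(T(f)-T(v_g)\big)-\Phi(v_g). \tag{4}$$

We bound the correlation of the noise with each of the two terms.

The vector $T(f)-T(v_g)$ has norm at most $2\|\delta\|$. It is within $2/n$ of some $u\in U$, where $U$ is the set of differences of points of the net in Lemma 3. Thus $\|u\|^2\le8\|\delta\|^2+8/n^2$, and

$$\langle\xi,T(f)-T(v_g)\rangle\le\max_{u\in U}\Big\{\langle\xi,u\rangle-\frac{\|u\|^2}{128}\Big\}+\frac{\|\delta\|^2}{16}+\frac5n .$$

Since $\log|U|\le2k$, Lemma 1 bounds the expectation of this maximum by $128k/n$.

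The vector $\Phi(v_g)$ depends only on $g$, so it takes at most $e^{d_l}$ values. Since $\Phi$ is $3$-Lipschitz,

$$\|\Phi(v_g)\|\le\|\Phi(f)\|+3\|f-v_g\|\le\beta+3\|\delta\|.$$

Hence $\|\Phi(v_g)\|^2\le2\beta^2+18\|\delta\|^2$. For any $0<\lambda\le1/288$, we get

$$-\langle\xi,\Phi(v_g)\rangle\le\max_{g'\in\mathcal G}\big\{-\langle\xi,\Phi(v_{g'})\rangle-\lambda\|\Phi(v_{g'})\|^2\big\}+2\lambda\beta^2+\frac{\|\delta\|^2}{16}.$$

By Lemma 1, this maximum has expectation at most $d_l/(2\lambda n)$. Add the two bounds, use (4), and take $\lambda=\min\{1/288,\ \beta^{-1}\sqrt{d_l/n}\}$. □

*Proof of Theorem 1.* Let $c_i^r,b_i^r$ be the values of $c_i,b_i$ at the start of round $r$. Define

$$\delta_i^r=f_i^r+g_i^r-h_i^\circ,\qquad z_i^r=\Phi_i(f_i^r)-\Phi_i(f^r),\qquad w_i^r=f_i^r-f^r.$$

A bar denotes an average over rounds, and $\operatorname{avg}$ denotes an average over the indicated indices.

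*Optimality of the two steps.* Compare the choice of client $i$ with $(f^\circ,g_i^\circ)$, and the choice of the server with $f^\circ$. In every round, this gives

$$\operatorname{avg}_i\Big[\|y_i-f_i^r-g_i^r\|^2-\|y_i-h_i^\circ\|^2+\langle c_i^r,z_i^r\rangle+\langle b_i^r,w_i^r\rangle\Big]\le0. \tag{5}$$

The difference of squared losses equals $\|\delta_i^r\|^2-2\langle\xi_i+h_i^*-h_i^\circ,\delta_i^r\rangle$. It is therefore at least

$$\tfrac12\|\delta_i^r\|^2-2\langle\xi_i,\delta_i^r\rangle-2\|h_i^*-h_i^\circ\|^2. \tag{6}$$

*The price terms.* We have $c_i^r=\eta\sum_{s<r}z_i^s$ and $\|z_i^r\|\le2\beta$. Therefore

$$\operatorname{avg}_r\langle c_i^r,z_i^r\rangle=\frac{\eta R}{2}\|\bar z_i\|^2-\frac\eta2\operatorname{avg}_r\|z_i^r\|^2\ge2\langle\xi_i,\bar z_i\rangle-\frac{2\|\xi_i\|^2}{\eta R}-2\eta\beta^2\ge2\langle\xi_i,\bar z_i\rangle-\frac{8\beta}{\sqrt R}. \tag{7}$$

The same identity, with step size $1/R$ and $\|w_i^r\|\le2$, gives

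$$\operatorname{avg}_r\langle b_i^r,w_i^r\rangle\ge\tfrac12\|\bar w_i\|^2-2/R. \tag{8}$$

*The error on the sample.* Average (5) over rounds and insert (6)–(8). The noise terms combine into

$$-2\operatorname{avg}_{i,r}\langle\xi_i,\delta_i^r-\Phi_i(f_i^r)\rangle-2\operatorname{avg}_{i,r}\langle\xi_i,\Phi_i(f^r)\rangle.$$

The first is controlled by the variables $Z_i$. In the second, the same model $f^r$ appears at every client, so it is controlled by

$$Z_0=\max_{f\in\mathcal F_0}\operatorname{avg}_i\langle\xi_i,\Phi_i(f)\rangle.$$

Lemma 1 in dimension $Nn$ gives $\mathbb EZ_0\le\beta\sqrt{2d_g/(Nn)}$. We obtain

$$\tfrac14\operatorname{avg}_{i,r}\|\delta_i^r\|^2+\tfrac12\operatorname{avg}_i\|\bar w_i\|^2\le2\hat P(h^*-h^\circ)^2+2\operatorname{avg}_iZ_i+2Z_0+\frac{8\beta}{\sqrt R}+\frac2R .$$

On the sample, $\hat h_i-h_i^\circ=\bar\delta_i-\bar w_i$. Thus $\hat P(\hat h-h^\circ)^2$ is at most eight times the left-hand side. Taking expectations and using (3), Lemma 4 and $R\ge1/\rho$, we get

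$$\mathbb E\,\hat P(\hat h-h^\circ)^2=\mathcal O\big(A+k/n+\rho+\beta\sqrt\rho\big).$$

*The population error.* The tuple $\hat h-h^\circ$ lies in the convex hull of

$$\mathcal H=\{(f+g_i-h_i^\circ)_{i\le N}:f\in\mathcal F_0,\ g_i\in\mathcal G_i\},$$

and $\log|\mathcal H|\le d_g+Nd_l=Nn\rho$. Lemma 2, inequality (3) and the value of $k$ give the risk bound.

Given the samples, the transcript is determined by $NR$ elements of $\mathcal F_0$. The disclosure is therefore at most $NRd_g$. Finally, $1/n\le\rho\le1$ implies $R\le n$ and $d_g\le Nn$. □

## D Analysis for the Lower Bounds

Assumptions 1 and 2 hold throughout this section.

### D.1 Hiding a local model among decoys

All hard instances have the following form. Fix an integer $m$ and a number $\tau$ with

$$1\le m\le n,\qquad0<\tau\le\tfrac12,\qquad n\tau^2\le m/6. \tag{9}$$

Draw $\sigma$ uniformly from $\{\pm1\}^{N\times m}$. At client $i$, the local feature is a uniform index $j\in[m]$, and the global feature is a specified point $x_{ij}$. The label is in $\{\pm1\}$ and has mean $\tau\sigma_{ij}$. Local models are thus vectors in $[-1,1]^m$.

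Let $\hat\sigma_{ij}$ be the sign of the prediction of client $i$ at index $j$, with ties broken arbitrarily. Then

$$\Delta\ge\tau^2\operatorname{avg}_{i,j}\mathbf 1\{\hat\sigma_{ij}\ne\sigma_{ij}\}. \tag{10}$$

**Lemma 5.** *Any estimate of $\sigma_{ij}$ from the samples and independent randomness errs with probability at least $1/4$. Consequently, if $0\in\mathcal F$, then $\Delta^*(\mathcal F)\ge d_l/(48n)$.*

*Proof.* Fix all other signs. The Kullback–Leibler divergence between the two possible laws of the samples is

$$\frac nm\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3n\tau^2}{m}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. This proves the first claim.

For the second, take $m=\lfloor d_l\rfloor$, $\tau^2=m/(6n)$ and the fixed classes $\mathcal G_i=\{\pm\tau\}^m$. The instance is realizable with $f=0$, and (10) gives $\mathbb E\Delta\ge\tau^2/4$. □

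We say that a law $\mu$ is *$(K,\zeta)$-dominated* by $\nu$ if $\sum_g(\mu(g)-K\nu(g))_+\le\zeta$. All laws of models below have finite support.

**Lemma 6.** *Fix the free information of a protocol with disclosure at most $C$. Let $P_\emptyset$ be the law of the transcript when all lists consist of $M$ independent draws from $\nu$. For $g=(g_1,\dots,g_N)$, let $P_g$ be its law after an independently and uniformly chosen entry of each list $i$ is replaced by $g_i$.*

*Suppose $g$ is random, with arbitrary dependence between its components, and the law of each $g_i$ is $(K,\zeta)$-dominated by $\nu$. Then*

$$\mathbb E_g\,\mathrm{TV}(P_g,P_\emptyset)\le\sqrt{NKC/M}+\sqrt2N\zeta .$$

*Proof.* Let $H(P,P')^2=\sum_\pi(\sqrt{P(\pi)}-\sqrt{P'(\pi)})^2$. Then $H$ is a metric, $\mathrm{TV}\le H\le\sqrt2$, and $H^2\le\mathrm{KL}$.

Fix $g$. For $S\subseteq[N]$, let $P_S$ be the law of the transcript when only the lists in $S$ are modified. Given the lists, the probability of a transcript is a product of factors that each depend on one list. The lists are independent, so

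$$P_S(\pi)=\prod_{i\in S}q_i^1(\pi)\prod_{i\notin S}q_i^0(\pi)$$

for some nonnegative functions $q_i^0,q_i^1$. For disjoint $S$ and $S'$, this gives $P_SP_{S'}=P_{S\cup S'}P_\emptyset$ pointwise. Since $H(P,P')^2=2-2\sum_\pi\sqrt{P(\pi)P'(\pi)}$, we have

$$H(P_{S\cup S'},P_\emptyset)=H(P_S,P_{S'})\le H(P_S,P_\emptyset)+H(P_{S'},P_\emptyset).$$

By induction, $H(P_g,P_\emptyset)\le\sum_iH_i(g_i)$, where $H_i(g_i)=H(P_{\{i\}},P_\emptyset)$. Each summand depends on only one component of $g$.

Let $G_{it}$ be entry $t$ of list $i$ in the unmodified experiment. Convexity of $\mathrm{KL}$ and independence of the entries give

$$\sum_i\mathbb E_{\nu}H_i^2\le\frac1M\sum_{i,t}I(\Pi;G_{it})\le\frac{I(\Pi;\mathcal G_1,\dots,\mathcal G_N)}{M}\le\frac CM .$$

The law of $g_i$ is the sum of a subprobability measure bounded by $K\nu$ and a measure of mass at most $\zeta$. Hence $\mathbb EH_i(g_i)\le\sqrt{K\,\mathbb E_\nu H_i^2}+\sqrt2\zeta$. Sum over $i$ and apply the Cauchy–Schwarz inequality. □

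**Lemma 7.** *Assume (9), and fix a law $\nu$ on $[-1,1]^m$. Suppose that for each $\sigma$ there is a random tuple $(f,g_1,\dots,g_N)$, with $f\in\mathcal F$ and $g_i\in[-1,1]^m$, such that:*

1. *$f(x_{ij})+g_i(j)=\tau\sigma_{ij}$ for all $i,j$;*
2. *the law of each $g_i$ is $\big(32Ne^{d_l/40},\frac1{32N}\big)$-dominated by $\nu$.*

*Then $\Delta^*(\mathcal F)\ge\tau^2/8$.*

*Proof.* Given $\sigma$, draw the tuple and the samples independently. Give client $i$ a list of $M=\lfloor e^{d_l}\rfloor$ draws from $\nu$, with a uniform entry replaced by $g_i$. Every resulting instance is realizable.

Take a low-disclosure protocol, and let the clients append all signs $\hat\sigma_{ij}$ to its transcript. The disclosure becomes at most $C=e^{0.9d_l}+Nm\le2e^{0.9d_l}$. With $K=32Ne^{d_l/40}$, Assumption 2 gives

$$\frac{NKC}{M}\le128N^2e^{-0.075d_l}\le\frac{128}{n^3}\le\frac1{256}.$$

Apply Lemma 6 conditionally on $\sigma$, the samples and the shared random string. The joint law of $(\sigma,\hat\sigma)$ is then within total variation distance $\frac1{16}+\frac{\sqrt2}{32}\le\frac18$ of its law under unmodified lists.

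Unmodified lists are independent of $\sigma$ and the samples, so Lemma 5 applies to them. Under the modified lists, each sign is therefore wrong with probability at least $\frac14-\frac18$. By (10), the risk averaged over our instances is at least $\tau^2/8$. □

### D.2 Convex global classes

For an integer $Q\ge2$, let $\mu$ be the law on $\mathbb Z$ with $\mu(j)$ proportional to $(Q-|j|)_+^2$. For $\omega\in\{\pm1\}^m$, let $\mu_\omega$ be the law of $s+\omega$, where $s\sim\mu^{\otimes m}$. Put

$$\nu_0=2^{-m}\sum_\omega\mu_\omega,\qquad\kappa=12m/Q^2.$$

These laws are supported in $\{-Q,\dots,Q\}^m$.

**Lemma 8.** *Every nonzero value of $\mu_\omega$ is at least $Q^{-3m}$. For every $K>0$,*

$$\mu_\omega\{v:\mu_\omega(v)>K\nu_0(v)\}\le e^\kappa/K.$$

*In particular, $\mu_\omega$ is $(K,e^\kappa/K)$-dominated by $\nu_0$.*

*Proof.* The normalizing constant of $\mu$ is $Z=Q(2Q^2+1)/3\in[2Q^3/3,\ Q^3]$. This gives the first claim.

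The sequence $\sqrt\mu$ has $2Q$ nonzero increments, each of magnitude $Z^{-1/2}$. For $m=1$, it follows that

$$\sum_j\frac{\mu_\pm(j)^2}{\nu_0(j)}-1=\sum_j\frac{(\mu_+(j)-\mu_-(j))^2}{2(\mu_+(j)+\mu_-(j))}\le\sum_j\Big(\sqrt{\mu_+(j)}-\sqrt{\mu_-(j)}\Big)^2\le\frac{8Q}{Z}\le\frac{12}{Q^2}.$$

For general $m$, both $\mu_\omega$ and $\nu_0$ are product laws. Thus $\mathbb E_{\mu_\omega}[\mu_\omega/\nu_0]\le e^\kappa$, and Markov's inequality finishes the proof. □

*Proof of Theorem 2.* Fix $\varepsilon\in(0,1]$ and set

$$t=\frac1{100}\min\left\{\frac{\mathrm{fat}(\varepsilon)}n,\ \varepsilon\sqrt{\frac{d_l}n}\right\}.$$

We claim that $\Delta^*(\mathcal F)\ge t/48$. By Lemma 5, we may assume $t\ge d_l/n$. Then $\sqrt{d_l/n}\le\varepsilon/100$, and hence $t\le10^{-4}\varepsilon^2$. Choose

$$m=\lceil6nt\rceil,\qquad Q=\lceil\varepsilon/\sqrt t\rceil,\qquad\tau=\varepsilon/Q.$$

We have $m\le7nt\le\min\{n,\mathrm{fat}(\varepsilon)\}$ and $t/4\le\tau^2\le t$, so (9) holds. Also,

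$$\kappa\le84nt^2/\varepsilon^2\le d_l/40.$$

Take points $x_1,\dots,x_m$ shattered at scale $\varepsilon$, with level vector $a$. The restriction of $\mathcal F$ to these points contains the cube $a+[-\varepsilon,\varepsilon]^m$. Indeed, for any direction $u$, the shattering function with the signs of $u$ satisfies $\sum_ju_j(f(x_j)-a_j)\ge\varepsilon\sum_j|u_j|$. No hyperplane therefore strictly separates a point of the cube from the convex hull of the $2^m$ shattering functions, and that hull lies in $\mathcal F$. In particular, $|a_j|+\varepsilon\le1$.

Set $x_{ij}=x_j$ for all clients. Draw a single mask $s\sim\mu^{\otimes m}$, and choose $f\in\mathcal F$ and $g_i$ with

$$f(x_j)=a_j-\tau s_j,\qquad g_i=-a+\tau(s+\sigma_i)\in[-1,1]^m.$$

Let $\nu$ be the image of $\nu_0$ under $v\mapsto-a+\tau v$. By Lemma 8, both conditions of Lemma 7 hold. Thus $\Delta^*(\mathcal F)\ge\tau^2/8\ge t/32$, which proves the claim.

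Now let $V=\sup_{\varepsilon>0}\min\{\mathrm{fat}(\varepsilon)/n,\ \varepsilon\sqrt{d_l/n}\}$. The claim and Lemma 5 give $\Delta^*(\mathcal F)=\Omega(V+d_l/n)$. Choose $\varepsilon$ so that $\varepsilon\sqrt{d_l/n}=V+d_l/n$. The definition of $V$ forces $\mathrm{fat}(\varepsilon)/n\le V$. Hence $\mathcal E(\mathcal F)\le2V+2d_l/n$. □

### D.3 Finite global classes

When $d_g/N>d_l$, we hide the signal more thoroughly by spending about $d_g/N$ nats of the global model on each client. The next lemma combines rejection sampling, as in [12], with a reduction of shared randomness, as in [18].

**Lemma 9.** *Let $B=\lceil32e^\kappa m\log Q\rceil$. There are a table $v:[Q^{6m}]\times[B]\to\{-Q,\dots,Q\}^m$ and a selection rule $b(u,\omega)\in[B]$ with the following property. For every $\omega\in\{\pm1\}^m$ and a uniform row $u$, the law of $v(u,b(u,\omega))$ is pointwise at most $4\mu_\omega$.*

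*Proof.* Fill the table with independent draws from $\nu_0$, and attach to each entry an independent uniform threshold in $(0,1]$. Put $L=2e^\kappa$. For a given $\omega$, accept an entry $v$ if its threshold is at most $\mu_\omega(v)/(L\nu_0(v))$. In each row, select the first accepted entry.

An entry is accepted and equal to $v$ with probability $\min\{\nu_0(v),\mu_\omega(v)/L\}$. By Lemma 8, its total acceptance probability is at least $1/(2L)$. A row therefore selects the value $v$ with probability at most $2\mu_\omega(v)$, and selects nothing with probability at most $e^{-B/(2L)}\le Q^{-8m}$. There are at most $Q^{7m}$ pairs $(u,\omega)$, so some selection fails with probability at most $1/2$.

Put $X=Q^{3m}\ge8$. Fix $(\omega,v)$ with $\mu_\omega(v)>0$, so that $\mu_\omega(v)\ge1/X$. The $X^2$ rows are independent. By the Chernoff bound, more than a fraction $4\mu_\omega(v)$ of them select $v$ with probability at most $e^{-2X/3}$. There are at most $(4Q)^m\le X$ such pairs, and $Xe^{-2X/3}<1/2$.

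With positive probability, neither kind of failure occurs. □

*Proof of Theorem 3.* For the upper bound, take $\mathcal F_0=\mathcal F$ in Theorem 1. The choice $\varepsilon=2$ gives $\mathcal O(\sqrt\rho\log^2n)$. The choice $\varepsilon=n^{-1/2}$ gives $\mathcal O(\frac{d_g+d_l}{n}\log^2n)$, because $\mathrm{fat}(\varepsilon)\le\log_2|\mathcal F|$.

For the lower bound, put

$$t=10^{-3}\min\left\{\frac{d_g}{n\log n},\ \sqrt\rho\right\}.$$

It suffices to find a class with $\Delta^*(\mathcal F)=\Omega(\max\{t,d_l/n\})$. If $t<d_l/n$, use $\mathcal F=\{0\}$ and Lemma 5. Otherwise choose

$$m=\lceil6nt\rceil\le7nt,\qquad Q=\lceil t^{-1/2}\rceil,\qquad\tau=1/Q.$$

Then (9) holds, $\tau^2\ge t/4$, and $2Q\le4\sqrt n\le n$. Consequently,

$$m\log(2Q)\le0.007d_g,\qquad\kappa\le84nt^2\le\tfrac1{40}\max\{d_l,\ d_g/N\}. \tag{11}$$

*Case 1: $d_g/N\le d_l$.* Let $x_{ij}=j$ and $\mathcal F=\tau\{-Q+1,\dots,Q-1\}^m$. By (11), $|\mathcal F|\le e^{d_g}$ and $\kappa\le d_l/40$. Draw $s\sim\mu^{\otimes m}$, and put $f=-\tau s$ and $g_i=\tau(s+\sigma_i)$. By Lemma 8, Lemma 7 applies with $\nu$ the image of $\nu_0$ under multiplication by $\tau$.

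*Case 2: $d_g/N>d_l$.* Let $x_{ij}=(i,j)$. Using the table of Lemma 9, let $\mathcal F$ consist of the functions

$$f_{u,b_1,\dots,b_N}(i,j)=\tau\,v(u,b_i)_j,\qquad u\in[Q^{6m}],\quad b_1,\dots,b_N\in[B].$$

Since $m\le0.007n$, inequality (11) and Assumption 2 give $\log B\le\kappa+2\log n\le d_g/(10N)$. Therefore

$$\log|\mathcal F|\le6m\log Q+N\log B\le d_g.$$

Given $\sigma$, draw one uniform row $u$. Set $b_i=b(u,\sigma_i)$, $f=f_{u,b_1,\dots,b_N}$ and $g_i=\tau(\sigma_i-v(u,b_i))$. Then $f(i,j)+g_i(j)=\tau\sigma_{ij}$.

Let $\nu$ be the law of $\tau s$ for $s\sim\mu^{\otimes m}$. By Lemma 9 and the symmetry of $\mu$, the law of $g_i$ is pointwise at most $4\nu$. In particular $g_i\in[-1,1]^m$, and Lemma 7 applies again.

In both cases, $\Delta^*(\mathcal F)\ge\tau^2/8\ge t/32$. □
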